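# Finite converse negative imaginary theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable linear time-invariant controller that stabilises every strictly proper negative imaginary (NI) plant is known to be strictly NI with negative definite static gain. We determine how much of this conclusion survives when only finitely many plants are stabilised and the order of the controller is unrestricted. Distance from the class of such NI controllers is measured through a sensitivity function on a compact disc in the open right half plane. For real-rational $n\times n$ systems and $0<\epsilon\le1$, the least number of plants that forces this distance to be at most $\epsilon$ lies between $(a/\epsilon)^n$ and $(b/\epsilon)^n$, where $a$ and $b$ are absolute constants. The bounds hold for every disc in a family that exhausts the half plane, although the plants depend on the disc. For symmetric controllers the exponent is $(n+1)/2$. On the imaginary axis itself, no finite family of these plants enforces the NI inequality at any positive frequency.

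## 1 Introduction

A converse theorem in robust control shows that a sufficient stability condition cannot be relaxed if a whole class of plants is to be stabilised. Such theorems are available for small gain (Zhou, Doyle, & Glover, 1996, Theorem 9.1), passivity (Colgate & Hogan, 1988; Khong & van der Schaft, 2018) and integral quadratic constraints (Khong & Kao, 2021). Their proofs start from a controller that violates the condition and then select a destabilising plant from an infinite class. They draw no conclusion from stability with a finite list of plants fixed in advance.

This paper addresses that question for negative imaginary (NI) systems. These were introduced by Lanzon and Petersen (2008) and describe structures with colocated force actuators and position sensors. Free-body dynamics were included by Mabrok, Kallapur, Petersen, and Lanzon (2014), and general stability conditions were given by Lanzon and Chen (2017). Khong, Zhao, and Lanzon (2024) proved the converse theorems. In particular, they showed that a stable controller stabilises all strictly proper NI plants exactly when it is strictly NI and has negative definite static gain.

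We ask how far the class of plants in that theorem can be reduced. Controllers of unrestricted order do not form a compact set, and Theorem 4 below shows that no finite family enforces the NI inequality at even one frequency. In the open right half plane the answer is different. Let the distance of an $n\times n$ real-rational controller from the NI class be measured on one of the compact discs of Definition 2, and let $0<\epsilon\le1$.

- There are at most $(b/\epsilon)^n$ NI plants such that every controller stabilising them, of whatever order, is within $\epsilon$ of the class (Theorem 1).
- Fewer than $(a/\epsilon)^n$ plants, of whatever orders, never suffice (Theorem 2).
- For symmetric controllers, both statements hold with exponent $(n+1)/2$ (Theorem 3).

The constants are independent of $n$, $\epsilon$ and the disc. Thus the converse theorem has a finite version, but its cost is necessarily exponential in the number of channels. We know of no published bound on this number in either direction.

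The closest methods come from simultaneous stabilisation. Blondel, Gevers, Mortini, and Rupp (1994) used theorems on omitted values of analytic functions to show that conditions on the real axis do not decide whether three plants have a common controller. We use such theorems to constrain all the common controllers. The passage between NI, positive real and contractive functions is classical. Lemma 7 is a polyhedral approximation of the semidefinite cone of the kind studied by Aubrun and Szarek (2017). Its proof uses random rounding, as in Klartag and Livshyts (2020).

Section 2 contains notation and known results. Section 3 derives the direct results that we need. The finite converse theorems are proved in Section 4, and Section 5 concludes.

## 2 Notation and preliminaries

### 2.1 Basic notation

The open right half plane and the open unit disc are $\mathbb C_+$ and $\mathbb D$. We write $|x|$ for the Euclidean norm, $\|A\|$ for the largest singular value, $\operatorname{He}A=(A+A^*)/2$, and $e_i$ for the coordinate vectors. The proper real-rational $n\times n$ matrices form $\mathcal R^{n\times n}$. The stable ones form $\mathcal{RH}_\infty^{n\times n}$, with norm $\|\cdot\|_\infty$.

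The variable
$$z=\frac{1-s}{1+s}$$
identifies $\mathbb C_+$ with $\mathbb D$. We keep the same symbol for a function in either variable. In the proofs of Theorems 1–4, functions are evaluated in $z$ unless stated otherwise. Measure on the unit circle is normalised to have total mass one.

### 2.2 Feedback stability

For $P,C\in\mathcal R^{n\times n}$, the positive feedback loop $[P,C]$ is stable when
$$\begin{bmatrix}I\\ C\end{bmatrix}(I-PC)^{-1}\begin{bmatrix}I&P\end{bmatrix}\in\mathcal{RH}_\infty^{2n\times2n}.$$
We then say that $C$ stabilises $P$.

### 2.3 Negative imaginary systems

**Definition 1** (Lanzon & Petersen, 2008; Mabrok et al., 2014). A system $G\in\mathcal R^{n\times n}$ is *NI* if:

1. it is analytic in $\mathbb C_+$;
2. $j(G(j\omega)-G(j\omega)^*)\ge0$ at each $\omega>0$ for which $G(j\omega)$ is finite;
3. each pole $j\omega_0$ with $\omega_0>0$ is simple, and the residue of $jG$ there is positive semidefinite;
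4. $\lim_{s\to0}s^2G(s)$ exists and is positive semidefinite.

It is *strictly NI (SNI)* if it is stable and the inequality in item 2 is strict for all $\omega>0$.

Let $\mathcal N$ be the set of strictly proper NI systems in $\mathcal R^{n\times n}$. Let $\mathcal C$ be the set of SNI systems in $\mathcal R^{n\times n}$ with $C(0)<0$. Lemma 1 is the converse theorem whose finite version we seek.

**Lemma 1** (Khong et al., 2024, Theorem 3). *A controller $C\in\mathcal{RH}_\infty^{n\times n}$ stabilises every $P\in\mathcal N$ if and only if $C\in\mathcal C$.*

A real-rational $Z$ is *positive real* if it is analytic with $\operatorname{He}Z\ge0$ in $\mathbb C_+$. Lemma 2 is the usual boundary test for this property.

**Lemma 2** (Anderson & Vongpanitlerd, 1973, Theorem 2.7.2). *A proper real-rational $Z$ is positive real if and only if it is analytic in $\mathbb C_+$, satisfies $\operatorname{He}Z(j\omega)\ge0$ away from its poles, and has only simple poles on the imaginary axis, with positive semidefinite residues.*

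Consequently, a strictly proper $P$ is NI exactly when $sP$ is positive real. Also, $-C/s$ is positive real for every $C\in\mathcal C$.

We compare two controllers through their sensitivity functions in feedback with the NI plant $I/s$.

**Definition 2.** For $C\in\mathcal R^{n\times n}$, let
$$S_C=2(I-C/s)^{-1}-I=(sI+C)(sI-C)^{-1}.$$
For $r\in[1/2,1)$, let $\Omega_r=\{s:|1-s|\le r|1+s|\}$ and
$$d_r(C)=\inf_{C'\in\mathcal C}\ \sup_{s\in\Omega_r}\|S_C(s)-S_{C'}(s)\|.$$
A nonempty finite set $\mathcal P\subset\mathcal N$ is an *$(\epsilon,r)$-test* if $d_r(C)\le\epsilon$ for every $C\in\mathcal R^{n\times n}$ that stabilises all members of $\mathcal P$.

The set $\Omega_r$ is the disc $|z|\le r$, so every compact subset of $\mathbb C_+$ lies in some $\Omega_r$. Since $S_C=(I-Y)(I+Y)^{-1}$ with $Y=-C/s$,
$$\|S_C\|_\infty\le1\qquad\text{for all }C\in\mathcal C.\tag{1}$$
If $C$ is stable and $d_r(C)=0$, then Montel's theorem and the identity theorem give $\|S_C\|_\infty\le1$. Hence such a $C$ is NI with $C(0)\le0$.

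## 3 Direct negative imaginary results

This section expresses feedback stability in terms of contractive functions. The first lemma supplies the test plants.

**Lemma 3.** *Let $B\in\mathcal{RH}_\infty^{n\times n}$ with $\|B\|_\infty<1$. Then*
$$P_B=\frac1s(I-B)^{-1}(I+B)$$
*belongs to $\mathcal N$. If $C\in\mathcal R^{n\times n}$ stabilises both $I/s$ and $P_B$, then $S_C$ is stable and $\det(I-BS_C)$ has no zeros in $\mathbb C_+$.*

**Proof.** The function $sP_B$ is stable and positive real, so $P_B\in\mathcal N$. Stability of $[I/s,C]$ makes $S_C$ stable. A calculation gives
$$I-P_BC=(I-B)^{-1}(I-BS_C)(I-C/s),$$
and hence
$$(I-BS_C)^{-1}=(I-C/s)(I-P_BC)^{-1}(I-B)^{-1}.$$
The right-hand side is analytic in $\mathbb C_+$ because $[P_B,C]$ is stable. ∎

Next we construct controllers. For $F\in\mathcal{RH}_\infty^{n\times n}$ and $\eta>0$, define the stable matrices
$$D=\frac{I+F+\eta s(I-F)}{1+\eta s},\qquad X=-\eta D-\frac{s(I-F)}{1+\eta s}.$$
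When $\det D\not\equiv0$, put $C_{F,\eta}=XD^{-1}$. Then $S_{C_{F,\eta}}=(sD+X)(sD-X)^{-1}$, where $sD+X=2sF+O(\eta)$ and $sD-X=2sI+O(\eta)$. Therefore
$$S_{C_{F,\eta}}(s)=F(s)+O(\eta)\qquad(\eta\to0).\tag{2}$$
This is uniform for bounded $\|F\|_\infty$ and for $s$ in any compact subset of $\{\operatorname{Re}s\ge0\}\setminus\{0\}$.

**Lemma 4.** *Let $P_1,\dots,P_m\in\mathcal N$ and $\eta>0$. There exist $B_0,\dots,B_m\in\mathcal{RH}_\infty^{n\times n}$ with $\|B_i\|_\infty\le1$ and the following property. If $F$ and all the matrices $(I-B_iF)^{-1}$ are stable, then $C_{F,\eta}$ is stable and stabilises $P_1,\dots,P_m$.*

**Proof.** Adjoin the zero plant with index $i=0$, and set
$$Z_i=\eta sI+sP_i(I+\eta P_i)^{-1},\qquad B_i=(Z_i+I)^{-1}(Z_i-I).$$
For $s\in\mathbb C_+$, the matrix $I+\eta P_i$ is invertible because $\operatorname{He}(sI+\eta sP_i)>0$. Writing $x=(I+\eta P_i)y$, we find
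$$\operatorname{Re}x^*Z_ix=\operatorname{Re}(y^*sP_iy)+\eta\,(|x|^2+|P_iy|^2)\operatorname{Re}s\ge0.$$
Thus $B_i$ is contractive in $\mathbb C_+$, and so it is stable.

The controller $K=-(\eta+s/(1+\eta s))I$ belongs to $\mathcal C$. By Lemma 1 it stabilises each $P_i$. Moreover,
$$D-P_iX=\frac{(I+\eta P_i)\,[\,I+F+Z_i(I-F)\,]}{1+\eta s}=(I-P_iK)(I-B_iF).$$
For $i=0$ this reads $D=I-B_0F$, so $C=C_{F,\eta}$ is well defined and stable. For $i\ge1$ it gives
$$\begin{bmatrix}I\\ C\end{bmatrix}(I-P_iC)^{-1}\begin{bmatrix}I&P_i\end{bmatrix}
=\begin{bmatrix}D\\ X\end{bmatrix}(I-B_iF)^{-1}(I-P_iK)^{-1}\begin{bmatrix}I&P_i\end{bmatrix},$$
which is stable. ∎

The last lemma of this section complements (1).

**Lemma 5.** *Let $G$ be analytic in $\mathbb D$, with real Taylor coefficients and $\|G\|\le1$. Then $G$ is a locally uniform limit of functions $S_C$ with $C\in\mathcal C$.*

**Proof.** By taking Fejér means and scaling, it suffices to treat a real polynomial matrix $F$ in $z$ with $\|F\|_\infty<1$. Then $C_{F,\eta}=-\eta I-sQ$, where
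$$Q=\big[(I+F)(I-F)^{-1}+\eta sI\big]^{-1}.$$
The matrix $Q$ is stable and strictly proper, and $\operatorname{He}Q(j\omega)>0$. Hence $C_{F,\eta}$ is stable, has static gain $-\eta I$, and satisfies
$$j(C_{F,\eta}-C_{F,\eta}^*)(j\omega)=2\omega\operatorname{He}Q(j\omega)>0\qquad(\omega>0).$$
So $C_{F,\eta}\in\mathcal C$, and (2) completes the proof. ∎

## 4 Finite converse NI results

### 4.1 A sufficient number of plants

We use the following consequence of the Phragmén–Lindelöf principle. Suppose that a scalar or matrix function $g$ is analytic and contractive for $\operatorname{Re}w>\tau_0$, and that $e^wg(w)$ is bounded there. Then
$$\|g(w)\|\le e^{\tau_0-\operatorname{Re}w}\qquad(\operatorname{Re}w>\tau_0).\tag{3}$$

Lemma 6 shows that omitting finitely many points of the unit circle has almost the same effect as omitting the whole circle.

**Lemma 6.** *There is an absolute constant $\kappa$ with the following property. Let $q\ge16$ be an integer. Let $g$ be meromorphic in $\mathbb C_+$, omit the $q$th roots of unity, and satisfy $g(w)=O(e^{-\operatorname{Re}w})$ uniformly as $\operatorname{Re}w\to\infty$. Then $|g(w)|<1$ for $\operatorname{Re}w>\kappa/q$.*

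**Proof.** By Montel's theorem, the meromorphic functions on $\mathbb D$ that omit $0$, $j$ and $-j$ form a normal family (Schiff, 1993). They are therefore equicontinuous at the origin in the spherical metric. So there is an absolute $\rho\in(0,1)$ such that, for each such function $f$, the bound $|f(0)|\le1$ implies $|f(\rho)|\le2$.

Let $\tau_0$ be the infimum of those $\tau>0$ for which $|g|<1$ on $\operatorname{Re}w>\tau$. It is finite, and (3) applies. We may assume $\tau_0>0$.

Take $\tau$ with $\tau_0/(1+\rho)<\tau<\tau_0$. There is a point $w_0$ with $\operatorname{Re}w_0>\tau$ and $|g(w_0)|=1$. Let $\lambda$ be a $q$th root of unity nearest to $g(w_0)$, and put $h=(g-\lambda)/(g+\lambda)$. The function
$$f(v)=\frac{h(w_0+\tau v)}{\tan(\pi/q)},\qquad v\in\mathbb D,$$
omits $0$ and $\pm j$, and $|f(0)|\le1$. Hence $|h(w_0+\rho\tau)|\le2\tan(\pi/q)\le7/q$. Together with (3), this yields
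$$e^{-21/q}\le\frac{1-7/q}{1+7/q}\le|g(w_0+\rho\tau)|\le e^{\tau_0-(1+\rho)\tau}.$$
Letting $\tau\to\tau_0$ gives $\tau_0\le21/(\rho q)$. ∎

Lemma 7 provides the directions in which the controller will be tested.

**Lemma 7.** *Let $p\ge1$ be an integer. Put $d=2n-2$ if $\mathbb F=\mathbb C$, and $d=n-1$ if $\mathbb F=\mathbb R$. There is a set $\mathcal X\subset\mathbb F^n$ of at most $A^np^d$ unit vectors, with $A$ absolute, such that every Hermitian $H\in\mathbb F^{n\times n}$ with $x^*Hx\ge0$ on $\mathcal X$ satisfies*
$$H+\frac{\operatorname{tr}H}{np^2}\,I\ge0.$$

**Proof.** Let $\mathcal Y$ consist of the vectors $y\in\mathbb F^n$ with $|y|\le4\sqrt n$ whose real and imaginary parts lie in $p^{-1}\mathbb Z^n$ and which have a positive integer as one coordinate. Let $\mathcal X=\{y/|y|:y\in\mathcal Y\}$.

There are at most $4n^{3/2}$ choices for the position and value of the integer coordinate. The other $d$ real coordinates of $py$ are integers whose absolute values sum to at most $6np$. The number of choices for them is at most
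$$e^{6n}\Big(\sum_{k\in\mathbb Z}e^{-|k|/p}\Big)^d\le e^{6n}(3p)^d.$$
This proves the bound on the size of $\mathcal X$.

Given $x\ne0$, scale it so that $|x|=\sqrt n$ and a coordinate $x_k$ of largest modulus is positive. Then $x_k\ge1$. After multiplication by $\lceil x_k\rceil/x_k$, this coordinate is an integer and $\sqrt n\le|x|\le2\sqrt n$.

Round each real coordinate at random to an adjacent multiple of $1/p$, independently and without bias. The resulting vector $y$ lies in $\mathcal Y$. Also $H_{ii}\ge0$, because $e_i\in\mathcal Y$. Therefore
$$0\le\mathbb E\,y^*Hy=x^*Hx+\sum_iH_{ii}\,\mathbb E|y_i-x_i|^2\le x^*Hx+\frac{\operatorname{tr}H}{np^2}|x|^2.\qquad∎$$

Fix $p\ge4$ and $q=p^2$, and take $\mathcal X\subset\mathbb C^n$ from Lemma 7. Define
$$\mathcal U=\{I+(\lambda-1)xx^*:\ \lambda^q=1,\ x\in\mathcal X\},\qquad\vartheta=\frac{q+1}{q-1}\,e^{\kappa/q}.\tag{4}$$
The set $\mathcal U$ consists of at most $(Aq)^n$ unitary matrices and contains $I$. The next lemma is a matrix counterpart of Lemma 6.

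**Lemma 8.** *Let $G:\mathbb C_+\to\mathbb C^{n\times n}$ be analytic, with $\|G(w)\|\le Me^{-\operatorname{Re}w}$ for $\operatorname{Re}w\ge1$. Suppose that $\det(I-UG)$ has no zeros for each $U\in\mathcal U$. Then there are $M'$ and $\tau_1\ge1$, depending only on $M$, such that*
$$e^\tau\|G(\tau)\|\le\vartheta+M'e^{-\tau}\qquad(\tau\ge\tau_1).$$

**Proof.** Since $I\in\mathcal U$, the function $H=(I+G)(I-G)^{-1}$ is analytic in $\mathbb C_+$. Fix $x\in\mathcal X$ and let $\phi=x^*G(I-G)^{-1}x$. For $U=I+(\lambda-1)xx^*$,
$$\det(I-UG)=\det(I-G)\,\big(1-(\lambda-1)\phi\big).$$
Hence $g=\phi/(1+\phi)$ omits the $q$th roots of unity. It is also $O(e^{-\operatorname{Re}w})$. By Lemma 6, $|g|<1$ for $\operatorname{Re}w>\kappa/q$. This is equivalent to $\operatorname{Re}x^*Hx=\operatorname{Re}(1+2\phi)>0$.

Consider the linear map
$$T(E)=\frac{qE+n^{-1}(\operatorname{tr}E)I}{q+1}.$$
It fixes $I$ and satisfies $\frac{q-1}{q+1}\|E\|\le\|T(E)\|\le\|E\|$. Lemma 7 gives $\operatorname{He}T(H)\ge0$ for $\operatorname{Re}w>\kappa/q$. So
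$$\tilde G=(T(H)-I)(T(H)+I)^{-1}$$
is analytic and contractive there.

As $\operatorname{Re}w\to\infty$, we have $H=I+2G+O(e^{-2\operatorname{Re}w})$. Thus $\tilde G=T(G)+O(e^{-2\operatorname{Re}w})$, with constants depending only on $M$. Applying (3) to $\tilde G$ gives
$$\frac{q-1}{q+1}\|G(\tau)\|\le e^{\kappa/q-\tau}+O(e^{-2\tau}),$$
which is the claim. ∎

Theorem 1 is the finite converse theorem. It assumes neither stability of the controller nor a bound on its order.

**Theorem 1.** *There is an absolute constant $b$ such that, for all $n\ge1$, $\epsilon\in(0,1]$ and $r\in[1/2,1)$, there exists an $(\epsilon,r)$-test with at most $(b/\epsilon)^n$ plants.*

**Proof.** In (4) we have $\vartheta-1=O(1/q)$. We can therefore choose $q=p^2\ge16$ with $\vartheta-1<\epsilon$ and $q\le b_1/\epsilon$, where $b_1$ is absolute.

Let $L\ge2$ be an integer and $N=L^3$. For $U\in\mathcal U$, consider the function equal to $U$ on the upper half of the unit circle and to $\bar U$ on the lower half. Let
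$$V_U(z)=\sum_{|k|\le L}v_kz^k$$
be its Fejér mean of order $L$. The coefficients $v_k$ are real, $\|v_k\|\le1$, and $\|V_U\|\le1$ on the circle.

Let $\mathcal P_L$ consist of the plants $P_B$ of Lemma 3 for the real polynomial matrices
$$B=0,\qquad B=\pm\tfrac12z^Ne_ke_i^T\ \ (1\le i,k\le n),\qquad B=(1-1/L)z^NV_U\ \ (U\in\mathcal U).\tag{5}$$
There are at most $1+2n^2+(Aq)^n\le(b/\epsilon)^n$ of them.

We show that $\mathcal P_L$ is an $(\epsilon,r)$-test for all large $L$. Suppose otherwise. Then, along a sequence $L\to\infty$, there are controllers $C_L$ that stabilise $\mathcal P_L$ and have $d_r(C_L)>\epsilon$. Write $S_L=S_{C_L}$. By Lemma 3, $S_L$ is analytic in $\mathbb D$, and $\det(I-BS_L)\ne0$ there for each $B$ in (5). A contradiction is reached in three steps.

**Step 1:** We bound $S_L$ on a disc that nearly fills $\mathbb D$. By the second family in (5), each entry of $z^NS_L$ omits $\pm2$. Let $\Pi:\mathbb D\to\mathbb C\setminus\{\pm2\}$ be a universal covering map with $\Pi(0)=0$. Each entry equals $\Pi\circ f$ for some analytic $f:\mathbb D\to\mathbb D$ with $f(0)=0$.

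Since $\Pi'(0)\ne0$, the function $f$ vanishes to order at least $N$. Schwarz's lemma gives $|f(z)|\le|z|^N$. Hence, for every $\tau>0$,
$$\|S_L(z)\|\le M(\tau):=n\max_{|v|\le e^{-\tau}}|\Pi(v)/v|\qquad\text{when }|z|\le e^{-\tau/N}.\tag{6}$$
Passing to a subsequence, we may assume that $S_L\to S$ locally uniformly in $\mathbb D$. The limit has real Taylor coefficients.

**Step 2:** We improve (6) near the circle. Fix $\zeta$ on the open upper half of the circle and define
$$G_L(w)=z^NS_L(z),\qquad z=\zeta e^{-w/N},\quad w\in\mathbb C_+.$$
By (6), $\|G_L(w)\|\le M(\tau)e^{-\operatorname{Re}w}$ for $\operatorname{Re}w\ge\tau$. So the $G_L$ form a normal family.

For bounded $w$,
$$\|V_U(\zeta e^{-w/N})-V_U(\zeta)\|\le\sum_{|k|\le L}|e^{-kw/N}-1|=O(1/L).$$
Fejér's theorem gives $V_U(\zeta)\to U$. Thus, for any subsequential limit $G$ of the $G_L$, the function $\det(I-UG)$ is a locally uniform limit of functions without zeros. It tends to $1$ as $\operatorname{Re}w\to\infty$, so by Hurwitz's theorem it has no zeros.

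Lemma 8 therefore applies to every such $G$, with $M=M(1)$. It follows that
$$\limsup_{L\to\infty}\|S_L(\zeta e^{-\tau/N})\|\le\vartheta+M'e^{-\tau}\qquad(\tau\ge\tau_1).\tag{7}$$
By conjugation, (7) also holds on the open lower half of the circle.

**Step 3:** We carry (7) into the disc. The functions $S_L(e^{-\tau/N}z)$ are analytic and bounded by $M(1)$ on the closed disc. Poisson's formula, Fatou's lemma and (7) give $\|S(z)\|\le\vartheta+M'e^{-\tau}$ for all $z\in\mathbb D$. Letting $\tau\to\infty$, we obtain $\|S\|\le\vartheta$.

Now apply Lemma 5 to $S/\vartheta$. Since $\|S-S/\vartheta\|\le\vartheta-1$,
$$\limsup_{L\to\infty}d_r(C_L)\le\vartheta-1<\epsilon.$$
This is the required contradiction. ∎

### 4.2 A necessary number of plants

The next result shows that Theorem 1 is optimal up to the value of $b$, even when only stable controllers are considered.

**Theorem 2.** *There is an absolute constant $a>0$ with the following property. For all $n,m\ge1$ and all $P_1,\dots,P_m\in\mathcal N$, some $C\in\mathcal{RH}_\infty^{n\times n}$ stabilises every $P_i$ and satisfies*
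$$d_r(C)\ge a\,m^{-1/n}\qquad\text{for all }r\in[1/2,1).$$
*Hence every $(\epsilon,r)$-test has at least $(a/\epsilon)^n$ plants.*

**Proof.** Put
$$\sigma=\frac1{200},\qquad\delta=\frac{\sigma^3}{16}\,m^{-1/n},\qquad\mu=\frac\delta2.$$
By (2), fix $\eta>0$ such that $\|S_{C_{F,\eta}}-F\|\le\mu/28$ on $|z|\le1/2$ whenever $\|F\|_\infty\le2$. Take $B_0,\dots,B_m$ from Lemma 4. We construct $F$ in three steps.

**Step 1:** We find a rank-one contraction whose loop gain with every $B_i$ is away from $1$ at most frequencies. Let $\alpha,\beta\in\mathbb R^n$ be standard Gaussian vectors and let $t$ be uniform on $[-1/2,1/2]$, all independent. Define
$$k(z)=(z-t)\big[(1-z)\alpha+(1+z)\beta\big],$$
$$\ell(z)=(1-tz)\big[(1-z)|\alpha|+(1+z)|\beta|\big],$$
and $u=k/\ell$. Almost surely $\ell$ has no zeros in the closed disc, and $|u|=1$ on the circle.

Let $W=ue_1^T$ and $\xi_i=\operatorname{tr}(B_iW)=e_1^TB_iu$. Fix $\zeta=e^{j\theta}$ with $|\sin\theta|\ge\sigma$. We claim that
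$$\Pr\big(|1-\xi_i(\zeta)|\le\delta\big)\le(8\delta/\sigma^2)^n.\tag{8}$$

Let $x$ be the unit vector along $\cos(\theta/2)\beta-j\sin(\theta/2)\alpha$. Then
$$u(\zeta)=c\,\frac{\zeta-t}{1-t\zeta}\,x,$$
where $|c|=1$ and $c$ does not depend on $t$. The event in (8) imposes one condition on $x$ and one on $t$.

First, it requires $|y^*x|\ge1-\delta$, where $y=B_i(\zeta)^*e_1$ has $|y|\le1$. For a uniformly distributed unit vector in $\mathbb C^n$, this has probability at most $(2\delta)^{n-1}$, because the squared modulus of one coordinate has the Beta$(1,n-1)$ law when $n\ge2$. The Gaussian vector defining $x$ has density at most $(2/\sigma)^n$ times the standard Gaussian density on $\mathbb R^{2n}$. So the first condition has probability at most $(2/\sigma)^n(2\delta)^{n-1}$.

Second, for given $\alpha$ and $\beta$, the event confines $(\zeta-t)/(1-t\zeta)$ to an arc of length at most $\pi\delta$. The argument of this number is monotone in $t$ and varies by less than $\pi$. Its derivative has modulus
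$$\frac{2|\sin\theta|}{|\zeta-t|^2}\ge\frac{8\sigma}9.$$
The conditional probability is therefore at most $4\delta/\sigma$. Multiplying the two bounds proves (8).

Let $E$ be the set of points of the circle at which $|1-\xi_i|\le\delta$ for some $i\in\{0,\dots,m\}$. The set where $|\sin\theta|<\sigma$ has measure at most $\sigma$. By (8), the expected measure of $E$ is at most
$$\sigma+(m+1)(8\delta/\sigma^2)^n\le2\sigma.$$
Fix $\alpha,\beta\ne0$ and $t$ for which $E$ has measure at most $1/100$.

**Step 2:** We increase the gain of $W$ without losing stability. The set $E$ is closed and invariant under conjugation. Hence there is a positive cosine polynomial that is at least $2$ on $E$ and has mean at most $1/40$. It is the real part on the circle of a real polynomial $R(z)$ with $0<R(0)\le1/40$.

Put $\psi=(1-R)/(1+R)$. Then
$$\|\psi\|_\infty\le1,\qquad\operatorname{Re}\psi\le-\tfrac13\ \text{ on }E,\qquad1-\psi(0)\le\tfrac1{20}.$$
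Define $h=1+\mu\psi$ and $F=hW$. Then $F$ is stable, $\|F\|_\infty\le2$, and $\det(I-B_iF)=1-h\xi_i$.

Suppose that $h\xi_i\in[1,\infty)$ at a point of the circle. Since $|\xi_i|\le1$, we have $h\xi_i\le1+\mu$ and
$$|1-\xi_i|\le|1-h\xi_i|+|h-1|\le2\mu=\delta.$$
So the point lies in $E$. But on $E$ we have $|h|^2\le1-2\mu/3+\mu^2<1$, a contradiction.

Thus $1-h\xi_i$ avoids $(-\infty,0]$ on the circle. By the argument principle it has no zeros in the closed disc. Lemma 4 now shows that $C=C_{F,\eta}$ is stable and stabilises every $P_i$.

**Step 3:** We separate $F$ from the contractive functions. For a bounded analytic matrix function $G$ on $\mathbb D$, define
$$\Phi(G)=\frac{\int k^*G\,\ell e_1}{\int|k|^2},$$
with integrals over the circle. Since $|\ell|=|k|$ there, $|\Phi(G)|\le\|G\|_\infty$.

The polynomial $k$ has degree at most two. So $\Phi(G)$ depends only on the first three Taylor coefficients of $G$, and Cauchy's estimates give
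$$|\Phi(G)|\le7\max_{|z|\le1/2}\|G(z)\|.\tag{9}$$
For the same reason, $|k|^2\le3\int|k|^2$ on the circle. The function $1-\operatorname{Re}\psi$ is nonnegative and has mean at most $1/20$. As $F\ell e_1=hk$, it follows that
$$\operatorname{Re}\Phi(F)\ge1+\mu\big(1-\tfrac3{20}\big)\ge1+\tfrac\mu2.$$

For $C'\in\mathcal C$, (1) gives $|\Phi(S_{C'})|\le1$. By (9), the maximum of $\|F-S_{C'}\|$ on $|z|\le1/2$ is at least $\mu/14$. The choice of $\eta$ then yields
$$d_r(C)\ge d_{1/2}(C)\ge\frac\mu{28},$$
which is the claim with $a=\sigma^3/896$. ∎

### 4.3 Symmetric controllers

Controllers built from reciprocal mechanical or electrical elements satisfy $C=C^T$. Knowing this in advance roughly halves the exponent.

**Theorem 3.** *There are absolute constants $a',b'>0$ with the following property. Let $n\ge1$, $\epsilon\in(0,1]$ and $r\in[1/2,1)$. Let $m$ be the least size of a nonempty set $\mathcal P\subset\mathcal N$ such that $d_r(C)\le\epsilon$ for every $C=C^T\in\mathcal R^{n\times n}$ stabilising $\mathcal P$. Then*
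$$(a'/\epsilon)^{(n+1)/2}\le m\le(b'/\epsilon)^{(n+1)/2}.$$
*The same bounds hold if $C$ is also assumed stable.*

**Proof.** (Upper bound) In the proof of Theorem 1, the functions $S_L$ and their rescaled limits $G$ are now symmetric. In Lemma 8, the matrix $H$ is then symmetric, so $\operatorname{He}H$ is real. We may therefore take $\mathcal X$ from Lemma 7 with $\mathbb F=\mathbb R$. The set $\mathcal U$ then has at most $A^nq^{(n+1)/2}$ members, and the rest of the proof is unchanged.

(Lower bound) Follow the proof of Theorem 2 with $W=uu^T$, so that $\xi_i=u^TB_iu$. Both $F=hW$ and $C_{F,\eta}$ are symmetric. Two estimates need to be replaced.

For Step 1, let $x$ be a uniformly distributed unit vector in $\mathbb C^n$, let $\|B\|\le1$, and let $\delta\le1/8$. We claim that
$$\Pr\big(|x^TBx|\ge1-\delta\big)\le\pi\,4^n\delta^{(n-1)/2}.\tag{10}$$
Apply Takagi's factorisation to $(B+B^T)/2$. By unitary invariance, we may assume that $x^TBx=\sum_ic_ix_i^2$ with $0\le c_i\le1$.

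On the event in (10), there is an angle $\varphi_0$ with $|\operatorname{Re}(e^{j\varphi_0}x)|^2\ge1-\delta$. Hence $|\operatorname{Im}(e^{j\varphi}x)|\le2\sqrt\delta$ whenever $|\varphi-\varphi_0|\le\sqrt\delta$. Averaging over $\varphi$ bounds the probability in (10) by
$$\pi\delta^{-1/2}\Pr\big(|\operatorname{Im}x|^2\le4\delta\big).$$
Now $|\operatorname{Im}x|^2$ has the law of $Y_1/(Y_1+Y_2)$ for independent $\chi_n^2$ variables $Y_1,Y_2$. For $v\le1/2$, Chernoff's bound gives
$$\Pr\big((1-v)Y_1\le vY_2\big)\le\big(4v(1-v)\big)^{n/2}.$$
Taking $v=4\delta$ proves (10).

The density factor $(2/\sigma)^n$ is as before. The phase of $\xi_i(\zeta)$ now moves twice as fast in $t$ and varies by less than $2\pi$, so the factor $4\delta/\sigma$ remains valid. The bound in (8) thus becomes $(A'\delta)^{(n+1)/2}$, with $A'$ absolute. Steps 1 and 2 go through with $\delta$ equal to a small absolute multiple of $m^{-2/(n+1)}$.

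For Step 3, let $\check k(z)=z^2k(1/z)$ and $\check\ell(z)=z^2\ell(1/z)$. Then $k^T\check k=\ell\check\ell$, and so $W\ell\check k=\check\ell k$. In the definition of $\Phi$, replace $\ell e_1$ by $\ell\check k$ and $k$ by $\check\ell k$. These polynomials have degree at most four and equal norms on the circle. The constants $3$ and $7$ become $5$ and $31$, and $\operatorname{Re}\Phi(F)\ge1+\mu/2$ still holds. Choosing $\eta$ so that the error in (2) is at most $\mu/124$ gives $d_r(C)\ge\mu/124$ for a stable symmetric $C$. ∎

### 4.4 The imaginary axis

The number of plants in Theorem 1 stays bounded as $r\to1$. The following non-existence result shows that the imaginary axis nevertheless cannot be included.

**Theorem 4.** *Let $P_1,\dots,P_m\in\mathcal N$, $\omega_0>0$ and $M>1$. Some $C\in\mathcal{RH}_\infty^{n\times n}$ stabilises every $P_i$ and satisfies $\|S_C(s)\|>M$ at $s=j\omega_0$. In particular, $j(C(j\omega_0)-C(j\omega_0)^*)$ is not positive semidefinite.*

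**Proof.** Choose $\eta$ so that the error in (2) at $s=j\omega_0$ is less than $M/2$ whenever $\|F\|_\infty\le5M$. Take $B_0,\dots,B_m$ from Lemma 4 and put $\xi_i=e_1^TB_ie_1$. Let $\zeta$ be the non-real point of the circle corresponding to $j\omega_0$. Choose $\lambda$ with $|\lambda|=2M$ and $\lambda\xi_i(\zeta)\notin(0,\infty)$ for every $i$.

For $\nu>0$, let
$$f(z)=1-\Big(\frac{1-z}2\Big)^{\nu},\qquad h(z)=\lambda f(\bar\zeta z)+\bar\lambda f(\zeta z).$$
Both functions are analytic in $\mathbb D$, continuous on its closure, and have real Taylor coefficients. We have $f(1)=1$. As $\nu\to0$, the values of $f$ approach the segment $[0,1]$ uniformly, and $f\to0$ uniformly away from $z=1$.

Hence $h(\zeta)\to\lambda$. Moreover, the values of $h\xi_i$ uniformly approach the union of the segment $[0,\lambda\xi_i(\zeta)]$ and its conjugate. This union does not contain $1$. So, for small $\nu$, we have $|h(\zeta)|>3M/2$ and $\|h\|_\infty<5M$, and no $1-h\xi_i$ vanishes in the closed disc.

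These properties persist when $h$ is replaced by a sufficiently close real polynomial. Put $F=he_1e_1^T$. By Lemma 4, $C=C_{F,\eta}$ is stable and stabilises every $P_i$. By the choice of $\eta$, $\|S_C\|>M$ at $s=j\omega_0$. The NI inequality at $\omega_0$ would give $\operatorname{He}(-C/s)\ge0$ at that point, and hence $\|S_C\|\le1$. ∎

## 5 Conclusions

The converse NI theorem for strictly proper plants has a finite version for real-rational controllers of any order. On each disc $\Omega_r$ with $1/2\le r<1$, accuracy $\epsilon\le1$ requires between $(a/\epsilon)^n$ and $(b/\epsilon)^n$ plants. Symmetry of the controller lowers the exponent to $(n+1)/2$. On the imaginary axis, infinitely many plants are needed.

The constants have not been optimised. The test plants in (5) are explicit, but the required value of $L$, and hence their order, comes from a compactness argument. Determining the least order as a function of $n$, $\epsilon$ and $r$ remains open.
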